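# Real-Time Relief-based Anesthesiologist Scheduling: An Approximation Scheme for Independent Rooms and Fixed Supervision Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the real-time version of relief-based anesthesiologist scheduling. Anesthesiologists leave in a fixed order. A planner who observes which operating rooms have closed decides when each of them leaves and which rooms are handed off, so as to minimize the expected cost of relief times and handoffs. We assume that closing times are independent across rooms, that every active room must be covered, and that the number of rooms one anesthesiologist can supervise is a fixed constant. We give a randomized polynomial-time approximation scheme against the optimal fully adaptive policy, including its choice of the morning assignment. The closing-time distributions, the non-decreasing relief cost and the handoff cost are arbitrary, and the guarantee has no additive term. We also show that the problem is strongly NP-hard for every fixed supervision capacity, so a fully polynomial scheme is unlikely to exist. The degree of our running time is very large, and the contribution is theoretical.

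**Keywords:** OR in health services; Anesthesiologist scheduling; Relief order; Multistage stochastic optimization; Approximation schemes

## 1 Introduction

Anesthesiology departments often share late work through a relief order, which fixes the sequence in which anesthesiologists go home (Wax and McCormick 2017). Operating rooms (ORs) do not close in that sequence. When the next anesthesiologist in line still has an active OR, the department must either wait, which delays everyone further down the order, or hand the OR to a colleague. Handoffs are associated with adverse patient outcomes (Saager et al. 2014).

Sinha et al. (2026) introduced an optimization model of this trade-off, called Stochastic Anesthesiologist Scheduling with Handoffs (SASH). It fixes all relief times and assignments before any surgery duration is known. In practice, relief is decided during the day, as ORs close. This raises the question of how close to the best real-time policy an efficient algorithm can come.

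The question is difficult for two reasons. A dynamic program must record which ORs are active and who covers them, so it has exponentially many states. Moreover, one late OR can keep the whole department on duty, so the staffing level need not concentrate even when there are many ORs.

We show that, for independent ORs, mandatory coverage and fixed supervision capacity, a polynomial-time algorithm can come within any fixed percentage of the optimum. The proof shows that logarithmically many bits of information about an optimal policy suffice to rebuild a policy that is almost as good. The algorithm tries all values of these bits.

Section 2 reviews related work. Section 3 gives the model and the main theorems. Section 4 derives a reduced model, and Section 5 develops the approximation scheme. Section 6 concludes. The longer proofs are in Appendix A.

## 2 Literature Review

### 2.1 Anesthesia Provider Scheduling

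Rath et al. (2017) and Tsang et al. (2024) schedule ORs and anesthesiologists jointly under uncertain durations. Sinha et al. (2025, 2026) model handoffs and relief times with two-stage stochastic programs. The latter paper is our starting point, and we use its relief order, supervision capacity, relief costs and handoff cost. It also allows under-staffing at a price. We require full coverage, which a real-time planner can always provide.

For decisions during the day, Dexter et al. (1999) assign second-shift anesthetists using expected remaining case durations and evaluate this rule empirically. Wax and McCormick (2017) describe a real-time decision support system. We know of no earlier approximation guarantee for real-time relief with a relief order and a general handoff cost.

### 2.2 Solution Methods for Multistage Stochastic Problems

Relaxations of weakly coupled dynamic programs give bounds and asymptotically optimal policies (Adelman and Mersereau 2008, Zhang et al. 2025). Their errors are additive and vanish only per component, whereas our optimal cost may be smaller than the cost of one handoff. Related trade-offs between occupied space and migration have been studied for worst-case inputs (Bender et al. 2017, Mellou et al. 2024). With unit capacity and prohibitive handoffs, our problem is a monotone submodular linear ordering problem, for which Iwata et al. (2012) give a 2-approximation.

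Approximation schemes against adaptive policies are known for stochastic knapsack and probing problems (Bhalgat et al. 2011, Li and Yuan 2013, Fu et al. 2018, Segev and Singla 2021). From these we take the idea of guessing a small policy together with additive summaries of the items it uses. In those problems the planner chooses which item to observe next. Here all ORs evolve and are observed at once, and logarithmically many staffing scales can matter equally.

We borrow several other tools. Additive summaries of a maximum appear in Chen et al. (2016) and Segev and Singla (2021). Our treatment of sums of indicators follows Daskalakis and Papadimitriou (2015). Step 3 in the proof of Proposition 8 is a sequential form of the entropy argument used in correlation rounding (Raghavendra and Tan 2012).

### 2.3 Contributions

For independent ORs, mandatory coverage and fixed supervision capacity, the contributions are:

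i. An approximation scheme against the optimal adaptive policy, with no restriction on the distributions or the cost ratio (Theorem 1).

ii. A proof of strong NP-hardness, which holds even for linear relief costs and unit capacity (Theorem 2).

iii. A compression result showing that a policy with boundedly many decisions in expectation can be imitated by a table of constant size, however many ORs it observes (Proposition 5).

## 3 Model Formulation

Let $I$ be the set of anesthesiologists, indexed by relief order. Each can cover at most $k$ ORs, and there are $n\le k|I|$ ORs. OR $j$ is active in periods $1,\dots,\bar t_j$. The variables $\bar t_j\in\{1,\dots,T\}$ are independent, and their distributions are given as tables of rational probabilities.

The planner assigns all ORs before period 1. At the end of each period, it learns which ORs have closed. It may then hand off active ORs at cost $c^h\ge0$ each, and relieve anesthesiologists in the relief order. Relief is permanent. Relief at the end of period $t$ costs $c^r_t$, which is non-negative and non-decreasing in $t$. Every active OR must be covered in every period.

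We call the problem of minimizing the expected total cost *Real-time Anesthesiologist Scheduling with Handoffs* (RASH). Let $\mathcal N$ denote the input length.

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that, with probability at least $3/4$, returns a RASH policy whose expected cost is at most $1+\varepsilon$ times that of an optimal adaptive policy. The policy is randomized and runs in polynomial time.*

**Theorem 2.** *For every fixed $k\ge1$, RASH is strongly NP-hard, even when $c^r_t=t$. It is NP-hard to approximate its optimal value within a factor $1+1/\mathrm{poly}(\mathcal N)$.*

Theorem 2 is proved in Appendix A. The next example shows that neither of the two obvious rules has a constant performance guarantee.

**Example 1.** *In the continuous-time limit, let $k=1$, $|I|=n$ and $c^r_t=t$, with exponential closing times of mean 1. Write $h_i=\sum_{r\le i}1/r$. Never handing off costs $\sum_{i\le n}h_i\sim n\ln n$. Relieving someone whenever an OR closes costs $n+c^h(n-h_n)$. The first rule loses a factor of order $\ln n$ when $c^h=1$, and the second does so when $c^h=\ln^2n$.*

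We now simplify the model. If $c^h=0$, it is optimal to keep as few people on duty as possible, so assume $c^h>0$. Merge periods with equal relief cost, since waiting through them is free. Subtract the constant $|I|c^r_1$, which can only make approximation harder, and divide all costs by $c^h$. Measuring time by relief cost, OR $j$ closes at time
$$D_j=(c^r_{\bar t_j}-c^r_1)/c^h,$$
and it is active at time $u$ if $D_j>u$. We ignore the trivial case in which all $D_j$ vanish.

In the *footprint problem*, there are positions $1,2,\dots$, each holding at most $k$ ORs. The ORs are placed before time 0 and can be moved later. The cost is the number of moves plus the time integral of the highest position that holds an active OR. Position 1 represents the last anesthesiologist to leave. Emptied positions may be reused.

**Proposition 1.** *The footprint problem and normalized RASH have the same optimal value, and every footprint policy yields a RASH policy of no greater cost. Moreover, with $K=k/\varepsilon$, a $(1+\alpha)$-approximation for the closing times $\min(D_j,K)$ yields a $(1+\alpha+2\varepsilon)$-approximation for the closing times $D_j$.*

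*Proof.* A RASH policy is a footprint policy of no greater cost. Conversely, copy the initial placement of a footprint policy, putting ORs above position $|I|$ in any free slots. Whenever its highest occupied position is at most the number on duty, copy its configuration and relieve everyone above that position. Otherwise do nothing. The number on duty never exceeds the highest occupied position, and each handoff corresponds to a distinct move. No information arrives within a period, so actions can be advanced to the preceding period end.

For the second claim, pack the ORs active at time $K$ into the lowest positions. Then keep them packed, using at most one move per closing. No policy pays less for positions after $K$. Since $\sum_j\mathbb ED_j\le k\,\mathrm{OPT}$, the expected number of added moves is at most $2\sum_j\mathbb ED_j/K\le2\varepsilon\,\mathrm{OPT}$. □

From now on $D_j\le K$, and OPT is the optimal value of the footprint problem.

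**Definition 1.** *Information is* guessable *if it has at most $c\log\mathcal N$ bits, where $c$ depends only on $k$ and $\varepsilon$.*

We construct a good policy from guessable information and remove the guesses in Section 5.4. Since $\mathbb E\max_jD_j\le\mathrm{OPT}\le n\,\mathbb E\max_jD_j$, we can guess $H$ with $\mathrm{OPT}\le H\le2\,\mathrm{OPT}$.

We assume that $1/\varepsilon$ is an integer and at least 10. Set $\Lambda=3K/\varepsilon$, and take $\delta>0$ sufficiently small in terms of $k$ and $\varepsilon$. The letter $C$ denotes constants that depend only on $k,\varepsilon,\delta$. *Bounded* means bounded in terms of $k$ and $\varepsilon$. The constants in $O(\varepsilon)$ are absolute.

## 4 A Reduced Model

### 4.1 Tiers and Windows

Fix a deterministic optimal policy $\pi^*$. By Proposition 1, we may assume that it uses at most $n$ positions and closes them permanently from the top. Let $X$ be its number of moves. Define
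$$m_0=0,\qquad m_1=\max\{1,\lfloor\varepsilon H/K\rfloor\},\qquad m_\ell=\lceil(1+\varepsilon)m_{\ell-1}\rceil\quad(\ell\ge2).$$
*Tier* $\ell$ consists of positions $m_{\ell-1}+1,\dots,m_\ell$. Its width $w_\ell=m_\ell-m_{\ell-1}$ is at least $\varepsilon m_\ell/2$.

The *grid* is $\{K(1+\varepsilon)^i:i\in\mathbb Z\}$. Let $\tau_\ell$ be the time at which $\pi^*$ closes the lowest position of tier $\ell$, rounded up to the grid if positive. For unused tiers, $\tau_\ell=0$. Since $m_\ell\le(1+\varepsilon)(m_{\ell-1}+1)$ for $\ell\ge2$, and $(m_1-1)K\le\varepsilon H$,
$$\sum_\ell w_\ell\,\mathbb E\tau_\ell+\mathbb EX\le\mathrm{OPT}+O(\varepsilon)H,\qquad\sum_\ell m_\ell\,\mathbb E\tau_\ell=O(H/\varepsilon).\tag{1}$$

Geometric growth gives $\sum_\ell m_\ell\Pr(X>\varepsilon m_\ell)\le2H/\varepsilon^2$. Hence, among the first $\lceil k\Lambda/\varepsilon^3\rceil$ tiers with $m_\ell\ge\delta^{-9}\max(1,H)$, some tier $\ell_0$ satisfies
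$$k\Lambda\,m_{\ell_0}\Pr(X>\varepsilon m_{\ell_0})\le2\varepsilon H.\tag{2}$$
Let $L$ be the least index above $\ell_0$ with $m_L\ge n$. Tiers $1,\dots,\ell_0$ form the *core*, and tiers $\ell_0+1,\dots,L$ are *upper* tiers. We have $m_{\ell_0}\le C\max(1,H)$, $m_L\le Cn$ and $L\le C\log(2n)$. Because $m_1\ge\varepsilon\max(1,H)/(2K)$, the index $\ell_0$ is at most $\log(1/\delta)$ times a function of $k$ and $\varepsilon$. Thus we may assume $2\delta\ell_0\le\varepsilon$.

Let $s_\ell$ be the following number, rounded up to the grid:
$$\max\Big\{\delta/m_\ell,\ \ \delta\,\mathbb E\tau_\ell,\ \ \min\{t:\Pr(\tau_\ell\le t)\ge\delta\}\Big\}.$$
Call the tier *firm* if the first term does not attain the maximum. Note that $m_\ell s_\ell\le2+2m_\ell\mathbb E\tau_\ell$.

Let $R$ be the least power of $1+\varepsilon$ above $\delta^{-10}$. Put $b_\ell=Rs_\ell$ for upper tiers and $b_\ell=\infty$ for core tiers. We use only grid times in $[s_L,K]$. The *window* of an upper tier consists of those in $[s_\ell,b_\ell]$, and it has at most $C$ points. Grid times from $s_{\ell_0}$ onward are *core times*.

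The sequence $(s_\ell)$ is non-increasing and takes values among $C\log(2n)$ grid points. It is therefore guessable, as are $\ell_0$ and the set of firm tiers.

### 4.2 Reduced Policies

An *assignment* $\mathbf x$ gives each OR $j$ an initial tier $x_j$. Let $\mathbf x^*$ be the assignment of $\pi^*$. An OR starting in upper tier $\ell$ is an *item* if $D_j>s_\ell$. ORs starting in the core are always items. Let $\mu_\ell(\mathbf x)$ be the expected number of items starting in tier $\ell$, and write $\mu_\ell=\mu_\ell(\mathbf x^*)$.

Define core capacities $\kappa_\ell=kw_\ell$ for $\ell<\ell_0$ and $\kappa_{\ell_0}=k(w_{\ell_0}+w_{\ell_0+1})$. Let $\bar\kappa_\ell=\kappa_\ell+k\lfloor\varepsilon w_\ell\rfloor$.

**Definition 2.** *A* reduced policy *acts at grid times. It may move an item to a core tier or* discard *it, which removes it from the tiers. An OR in upper tier $\ell$ stays there until $s_\ell$ and, if still active, leaves by $b_\ell$. Core tier $\ell$ never holds more than $\bar\kappa_\ell$ active ORs.*

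A discarded OR remains covered, in a spare position described below.

Let $\lambda(u)$ be the largest $m_\ell$ such that tier $\ell$ holds an active OR after the actions at time $u$. Let $e(u)=\max\{m_\ell:s_\ell>u\}$. Empty maxima are zero. The *control cost* of a reduced policy is
$$\mathbb E\Big[\sum_{u\text{ on the grid}}\varepsilon u\,(\lambda(u)-e(u))^++\#\text{moves}+\Lambda\cdot\#\text{discards}\Big].\tag{3}$$
The *base cost* of $\mathbf x$ is $B(\mathbf x)=\sum_\ell w_\ell\,\mathbb EY_\ell(\mathbf x)$, where $Y_\ell=s_\ell$ for firm tiers and otherwise
$$Y_\ell(\mathbf x)=\max_{j:\,x_j\ge\ell}\min\{D_j,s_\ell,b_{x_j}\}.$$

**Proposition 2.** *If $\mathbf x$ puts at most $kw_\ell$ ORs in each upper tier, a reduced policy with control cost $V$ yields a footprint policy of cost at most $(1+O(\varepsilon))(B(\mathbf x)+V)$.*

*Proof.* Providing the capacities $\bar\kappa_\ell$ multiplies the top position of each tier by at most $1+3\varepsilon$. Insert a spare position after every $1/\varepsilon$ regular positions, and send the $r$th discarded OR to the $r$th spare position. The insertion costs another factor $1+\varepsilon$, and $r$ discards add at most $2rK/\varepsilon+r\le\Lambda r$.

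It remains to bound $\int\lambda$. This is the sum over $\ell$ of $w_\ell$ times the time during which some tier $\ge\ell$ is occupied. The parts after the times $s_\ell$ total at most the sum in (3). The part before $s_\ell$ lasts at most $Y_\ell$ if the tier is upper or firm, or if no move occurs. If a move occurs, the non-firm core tiers add at most $\sum w_\ell s_\ell\le2\delta\ell_0\le\varepsilon$, which we charge to that move. □

The next proposition shows that the reduction loses little. Its proof is in Appendix A. Define
$$U=\sum_\ell w_\ell\,\mathbb E(\tau_\ell-s_\ell)^++\mathbb EX,\qquad\lambda^*(u)=\max\{m_\ell:\tau_\ell>u\}.$$

**Proposition 3.** *The following statements hold.*

*(a) $\sum_{\ell>\ell_0}\mu_\ell\le\delta^{-4}H$.*

*(b) $B(\mathbf x^*)+U\le\mathrm{OPT}+O(\varepsilon)H$.*

*(c) There is a deterministic reduced policy $\pi^\circ$ for $\mathbf x^*$ that respects the capacities $\kappa_\ell$ and acts only at core times and in the windows of upper items. It makes at most $X$ moves, satisfies $\lambda\le\max(e,\lambda^*)$, and has expected discard cost $O(\varepsilon)H$. In particular, its control cost is at most $U+O(\varepsilon)H$.*

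## 5 The Approximation Scheme

### 5.1 Recovering the Assignment

The assignment $\mathbf x^*$ is too long to guess, so we guess statistics of it. Give each OR polynomially many *options*, each consisting of an initial tier and possibly further data. A *feature* assigns an efficiently computable non-negative number to each option of each OR. Its *total*, for a choice of one option per OR, is the sum of the chosen numbers.

**Proposition 4.** *Suppose that there are $O(\log\mathcal N)$ features, and that some reference choice with assignment $\mathbf x^*$ has bounded totals. For every fixed $\gamma>0$, guessable information lets us sample, in expected polynomial time, a choice with assignment $\mathbf x$ such that:*

*(a) Each total is within $\gamma$ of its reference value in $L^2$. A prescribed bounded number of totals are always within $\gamma$.*

*(b) If $F_\ell$ are events of probability at most $p$, then $\mathbb E\sum_{\ell>\ell_0}\mu_\ell(\mathbf x)\mathbf 1_{F_\ell}\le C(p+\gamma)H$.*

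*(c) Reduced policies for the sampled assignments, with mean control cost $V$, yield a footprint policy of cost at most $(1+O(\varepsilon))(B(\mathbf x^*)+V)+O(\varepsilon)H$.*

The proof is in Appendix A. By Proposition 3(b), it now suffices to choose features and reduced policies such that
$$V\le U+O(\varepsilon)H.\tag{4}$$

### 5.2 Compressing a Policy

A *group* is a set of independent ORs on a finite timeline $\Theta$. Each OR has a *tag* from a fixed finite set and a nonempty set $W_j\subseteq\Theta$ of at most $A$ points, where $A\ge2$. It is an item if $D_j>\min W_j$. Let $N$ be the number of items.

The *decision times* are the union of the sets $W_j$ over all items. At a decision time $u$, a *rule* gives one of at most $A$ actions to each item with $\min W_j\le u$. It may use randomness and all closings up to $u$.

The *record* of a run is a multiset with one entry per item. The entry lists the item's tag, its actions, and the ranks of the decision times that lie in $W_j$ and of those at which the item is active. The record omits the identities of the ORs and the numerical times.

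**Proposition 5.** *Fix $A$, the set of tags and $\gamma>0$. Consider a group with $\mathbb EN\le A$ and any rule for it. Then $O(\log(2|\Theta|))$ bits specify a constant number of features, with totals at most a constant, and an efficient rule with the following property.*

*Every group on $\Theta$ whose totals are within $\gamma'$ of the original totals has $\mathbb EN\le A+1$. On such a group, the new rule reproduces to within $\gamma$ the original expectation of every function of the record with values in $[0,AN^2]$. The number $\gamma'>0$ and all constants depend only on $A$, the tags and $\gamma$.*

The proof is in Appendix A. We encode reduced policies as rules in the following way. The actions are to stay, to move to a given core tier, and to discard. Actions for closed or discarded ORs are ignored.

The tag states the initial location, which is either "initial upper tier" or a core tier. For each point $u$ of $W_j$, identified by its rank, and each possible location $\ell$, the tag also gives either the word "forbidden" or the *charge* $\varepsilon u(m_\ell-e(u))^+$. Charges are rounded up to a fine fixed precision. An OR left in a forbidden location is discarded, and the initial upper tier is forbidden from $b_\ell$ onward.

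In both applications below, the permitted charges are bounded. Also, an OR can have a positive charge at $u$ only if it is an item and $u\in W_j$. The term of (3) at time $u$ is the largest charge of an active OR. Hence, up to an arbitrarily small expected rounding error, the cost is a function of the record that is at most a constant times $N^2$.

### 5.3 Three Cost Regimes

Up to a factor 2, $H$ is the optimal cost measured in handoffs. We distinguish three ranges. Whenever $H$ is bounded, the core starts with boundedly many ORs. In that case we guess these ORs and their tiers, and give all other ORs only upper tiers as options.

**Proposition 6.** *Bound (4) can be achieved when $H\le\delta^{10}$.*

*Proof.* Let $V_0$ be the least control cost for the core ORs alone, with no action before $s_{\ell_0}$. Let $V_{j\ell}$ be the least control cost for the core ORs together with OR $j$ in upper tier $\ell$, given $D_j>s_\ell$ and with no action before $s_\ell$. Each of these problems has boundedly many ORs, so dynamic programming solves it in polynomial time.

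Put $q_{j\ell}=\Pr(D_j>s_\ell)$ and $\mu=\sum_{\ell>\ell_0}\mu_\ell\le\delta^6$. Given the set of upper items, the other upper ORs supply only independent randomness. Considering the events that this set is empty or a singleton, we see that $\pi^\circ$ has control cost at least
$$(1-\mu)\Big(V_0+\sum_jq_{jx_j^*}V_{jx_j^*}\Big).$$

Use the features $q_{j\ell}/H$ and $q_{j\ell}V_{j\ell}/H$, and match both totals to within $\varepsilon$. If an upper item appears, follow the optimal policy for the first one, breaking ties by index, and discard all other upper items. If none has appeared by $s_{\ell_0}$, none will, and we follow the policy for $V_0$.

The control cost is at most $V_0+\sum_jq_{jx_j}V_{jx_j}+\Lambda(2\delta^{-4}H)^2$. The last term is at most $\varepsilon H$. □

**Proposition 7.** *For every fixed $H_0$, bound (4) can be achieved when $\delta^{10}\le H\le H_0$.*

*Proof.* Treat all ORs as one group. For an upper OR, let $W_j$ consist of its window and the core times. For a core OR, use the core times and a dummy time $-1$, at which actions are ignored.

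There are boundedly many core times, because $s_{\ell_0}\ge\delta/m_{\ell_0}$. The expected number of items is bounded by Proposition 3(a). Charges are at most $m_\ell b_\ell$ in upper tiers and at most $Km_{\ell_0}$ in the core, so they are bounded by (1).

If a rule would overfill a core tier, we discard all present and future items. The cost remains a function of the record. Apply Proposition 5 to $\pi^\circ$ with error $\varepsilon\delta^{10}$, and match all its features using Proposition 4(a). The new rule has control cost within $O(\varepsilon)H$ of that of $\pi^\circ$. □

When $H$ is large, there are too many items for one table. We then split the ORs into independently controlled parts, which share the core through constraints on expected occupancy. The proof is in Appendix A.

**Proposition 8.** *There is a bounded $H_0$ such that (4) can be achieved when $H\ge H_0$.*

### 5.4 Proof of Theorem 1

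By Propositions 3, 4 and 6–8, one of polynomially many guesses gives a policy of cost $(1+O(\varepsilon))\mathrm{OPT}$.

Convert each candidate as in Proposition 1, using $\lceil n/k\rceil$ anesthesiologists. If a candidate exceeds a polynomial time limit or attempts an illegal action, let it make no further handoffs. Always relieve everyone once all ORs have closed. The sampler of Proposition 4 repeats trials that succeed with constant probability. We can therefore set the limit so that the correct candidate exceeds it with probability at most $\varepsilon/n$. This adds at most $\varepsilon\,\mathrm{OPT}$.

It remains to identify a good candidate. Condition on $\max_jD_j=t$. The cost of any candidate is at least $t$, and its staffing cost is at most $nt$. It makes at most $Cn\log(2n)$ handoffs, and none if $t<\delta/m_L$. So its cost lies in $[t,\mathrm{poly}(n)\,t]$.

There are at most $T$ values of $t$. We can compute their probabilities and sample from the conditional distributions. By Hoeffding's inequality, polynomially many simulations estimate all candidates to relative error $\varepsilon$, with probability at least $3/4$. Select the best estimate, apply Proposition 1, and rescale $\varepsilon$. □

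## 6 Conclusion

For independent ORs, mandatory coverage and fixed supervision capacity, real-time relief can be optimized to any fixed relative accuracy in randomized polynomial time. Inverse-polynomial accuracy is NP-hard. The approximation holds across the whole range from cheap to prohibitive handoffs, and the polynomial has far too high a degree for direct use.

The result does not cover correlated closing times, paid under-staffing, ORs that reopen for add-on surgeries, or information about an OR beyond whether it has closed. It also remains open whether a scheme exists when $k$ is part of the input.

## Appendix A: Proofs

### Proof of Proposition 3

If $N$ is a sum of independent indicators with mean $\mu$, and $F$ is an event of probability at most $p$, the Cauchy–Schwarz inequality gives
$$\mathbb E[N\mathbf 1_F]\le\mu p+\sqrt{\mu p}.\tag{5}$$

(a) Let $h_\ell$ be the expected number of ORs starting in tier $\ell$ that $\pi^*$ ever moves. If $\tau_\ell\le s_\ell$, it moves every item of that tier. Moreover,
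$$p:=\Pr(\tau_\ell>s_\ell)\le\min\{1-\delta,\ m_\ell\mathbb E\tau_\ell/\delta\}.$$
By (5),
$$\delta\mu_\ell\le h_\ell+\sqrt{\mu_\ell p}\le h_\ell+\delta\mu_\ell/2+p/(2\delta).$$
Thus $\mu_\ell\le2h_\ell/\delta+m_\ell\mathbb E\tau_\ell/\delta^3$. Sum over $\ell$ and use (1).

(b) For a firm tier, $\mathbb E(s_\ell-\tau_\ell)^+\le2\delta\,\mathbb E\tau_\ell$. Hence $\mathbb EY_\ell\le\mathbb E\min(\tau_\ell,s_\ell)+2\delta\,\mathbb E\tau_\ell$.

An OR with $x_j^*\ge\ell$ that is never moved has $D_j\le\tau_\ell$. So for a non-firm tier,
$$Y_\ell\le\min(\tau_\ell,s_\ell)+\sum_{j\text{ moved},\ x_j^*\ge\ell}\min(s_\ell,b_{x_j^*}).$$
Fix a moved OR $j$, write $b=b_{x_j^*}$, and sum $w_\ell\min(s_\ell,b)$ over the non-firm tiers $\ell\le x_j^*$. Each such tier has $m_\ell s_\ell\le2\delta$.

If $j$ starts in the core, the sum is at most $2\delta\ell_0\le\varepsilon$. Otherwise, the tiers with $s_\ell\le b$ have $s_\ell\in[b/R,b]$. There are $O(\varepsilon^{-1}\log R)$ of them, and each contributes at most $2\delta$. The tiers with $s_\ell>b$ have $m_\ell\le2\delta/b$, so together they contribute at most $2\delta$. For small $\delta$, the sum is again at most $\varepsilon$.

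Therefore $B(\mathbf x^*)\le\sum_\ell w_\ell\mathbb E\min(\tau_\ell,s_\ell)+O(\varepsilon)H$. Adding $U$ and using (1) proves the claim.

(c) Simulate $\pi^*$, and update the configuration at core times and in the windows of upper items. An upper item that $\pi^*$ has not yet moved stays where it is, and is discarded if this is still so at $b_\ell$. Every other active, undiscarded item goes to its current tier under $\pi^*$, or to tier $\ell_0$ if that tier is upper. Any excess over $\kappa_{\ell_0}$ is discarded.

Each move corresponds to a distinct move of $\pi^*$. At an update, no item is above $\lambda^*$, and all other ORs are within $e$. At other times all ORs are within $e$. Since
$$\sum_u\varepsilon u(\lambda^*(u)-e(u))^+=\sum_\ell w_\ell(\tau_\ell-s_\ell)^+,$$
it remains to count discards.

A discard at $b_\ell$ requires $\tau_\ell>b_\ell$. By Markov's inequality, this has probability $p_\ell\le\delta^9\min(1,m_\ell\mathbb E\tau_\ell)$, so $\sum p_\ell\le\delta^8H$. By (5), part (a) and Cauchy–Schwarz, the expected number of these discards is at most $2\delta^2H$.

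An excess in tier $\ell_0$ requires $X>\varepsilon m_{\ell_0}$, which has probability at most $\delta^8\min(1,H)$. By (5), the expected number of upper items on this event is at most $2\delta^2H$. By (2), discarding all initial core ORs on this event costs at most $2\varepsilon H$. Taking $\Lambda\delta^2\le\varepsilon$ completes the proof. □

### Proof of Proposition 4

*Step 1: Matching totals.* Suppose that there are $d$ features, with reference totals at most $M$. Delete options with a feature value above $M$. Guess each total to a small fixed precision $\xi$, obtaining targets $t_i$.

Consider a Markov decision process that treats the ORs in sequence. It chooses an option, with feature vector $\varphi$, and then adds to a running sum $\sigma$ the vector with entries $\xi\lfloor\varphi_i/\xi+\omega\rfloor$. Here $\omega$ is a fresh uniform number in $[0,1]$. This rounding is unbiased, has at most $d+1$ outcomes, and has variance at most $\xi\varphi_i$ in coordinate $i$.

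The process stops and fails if $\|\sigma\|_1>2dM$. It therefore has $2^{O(d)}$ states per OR, which is polynomially many. We require that:

- failure has probability at most $1/2$;
- the unrounded total accumulated in each coordinate has expectation at most $M$;
- $\mathbb E[(\sigma_i-t_i)^2\mathbf 1_{\text{no failure}}]\le\xi M+\xi^2$ for each $i$.

The reference choice meets these requirements. They are linear in the state-action frequencies, so a linear program finds a strategy that meets them (Altman 1999).

Under that strategy, the difference between the rounded and unrounded totals is a martingale with second moment at most $\xi M$ in each coordinate. Conditioned on no failure, each error thus has $L^2$ norm $O(\sqrt{\xi M}+\xi)$. Also reject samples in which a prescribed total misses its target by more than $\gamma/2$. For small $\xi$, a trial succeeds with probability at least $1/4$, and (a) follows.

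*Step 2: Additional features.* We add $O(L)$ features. Let $w_\ell y_\ell$ and $\nu_\ell$ be the least positive multiples of $H/L$ that are at least $w_\ell\mathbb EY_\ell(\mathbf x^*)$ and $\mu_\ell$, respectively. We define $\nu_\ell$ for upper tiers only. Then $\sum w_\ell y_\ell=O(H)$ and $\sum\nu_\ell\le CH$, so both sequences are guessable.

For each upper tier, add features whose totals are $\mu_\ell(\mathbf x)/\nu_\ell$ and the number of its ORs divided by $kw_\ell$. The first of these gives (b).

For a non-firm tier, write $Y_\ell=\max_jY_{j\ell}$, where the $Y_{j\ell}$ are independent. For $t=i\varepsilon y_\ell$ with $1\le i\le\varepsilon^{-2}$, add the feature $-\ln\Pr(Y_{j\ell}\le t)$, provided that $\Pr(Y_\ell(\mathbf x^*)\le t)\ge\varepsilon$. We guess which thresholds qualify. At the others, the trivial bound 1 is at most $\Pr(Y_\ell(\mathbf x^*)>t)/(1-\varepsilon)$.

Also add the feature $\mathbb E(Y_{j\ell}-y_\ell/\varepsilon)^+/y_\ell$. Under $\mathbf x^*$ we have $\Pr(Y_\ell\le y_\ell/\varepsilon)\ge1-\varepsilon$, so independence gives
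$$\sum_j\mathbb E(Y_{j\ell}-y_\ell/\varepsilon)^+\le\frac{\mathbb E(Y_\ell-y_\ell/\varepsilon)^+}{1-\varepsilon}.$$
Bound $\int\Pr(Y_\ell(\mathbf x)>t)\,dt$ by a Riemann sum up to $y_\ell/\varepsilon$ and by the union bound beyond. This yields
$$\mathbb EY_\ell(\mathbf x)\le\mathbb EY_\ell(\mathbf x^*)+y_\ell(3\varepsilon+\Delta_\ell),\tag{6}$$
where $\Delta_\ell$ is the sum of the absolute errors in these features. For firm tiers, put $\Delta_\ell=0$. For small $\gamma$, the mean of $B(\mathbf x)$ is at most $B(\mathbf x^*)+O(\varepsilon)H$.

*Step 3: Overfull tiers.* Widen each upper tier so that it holds its ORs. Upper tiers have width at least $1/\varepsilon$, so the top position of tier $\ell$ becomes at most $(1+4\varepsilon+E_\ell)m_\ell$. Here $E_\ell$ is a weighted sum of absolute count errors with total weight at most 1. Thus $\|E_\ell\|_2\le\gamma$.

If $E_\ell>\varepsilon$, discard all items of tier $\ell$ at time $s_\ell$, and let the reduced policy continue as if they were present. Proposition 2 applies to the other tiers, with a further factor $1+O(\varepsilon)$. By (6), the exceptional tiers add at most a constant times
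$$\sum_\ell\mathbf 1_{E_\ell>\varepsilon}\big[m_\ell y_\ell(2+E_\ell)(2+\Delta_\ell)+\Lambda\mu_\ell(\mathbf x)\big].$$
We have $\mathbf 1_{E_\ell>\varepsilon}(2+E_\ell)\le3E_\ell/\varepsilon$ and $\sum m_\ell y_\ell=O(H/\varepsilon)$. By Cauchy–Schwarz and (b), the expected addition is at most $\varepsilon H$ once $\gamma$ is small enough. We may always decrease $\gamma$, so (c) follows. □

### Proof of Proposition 5

Include the probability $q_j$ that OR $j$ is an item as a feature, and ignore ORs with $q_j=0$. Both groups then have $\mathbb EN\le A+1$, and hence fourth moments of $N$ bounded in terms of $A$. It therefore suffices to make the two record laws arbitrarily close in total variation. We choose small constants $\eta$, $\theta$ and $\gamma'$, in this order.

*Step 1: Ignoring unlikely items.* Let $\beta_j$ be the first $u\in\Theta$ with $\Pr(D_j>\min W_j\mid D_j>u)\ge\eta$. Then $\beta_j\le\min W_j$. OR $j$ becomes *visible* at $\beta_j$ if $D_j>\beta_j$, which has probability at most $q_j/\eta$. A rule is *restricted* if it observes only the ORs that have become visible.

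Fix a function $f$ of the record with values in $[0,1]$, and consider minimizing $\mathbb Ef$. At time $u$, let $h$ be the visible history, including past actions. Let $\chi$ list which ORs with $\beta_j>u$ are active. Let $Q(h,\chi,a)$ be the optimal conditional value of $f$ after the joint action $a$.

Changing $\chi_j$ changes $Q$ by at most $p_j=\Pr(D_j>\min W_j\mid D_j>u)<\eta$. Indeed, a rule for either state can be used in the other by ignoring or privately simulating OR $j$, and the records agree unless $j$ becomes an item.

Under a restricted rule, the coordinates of $\chi$ are independent of each other and of $h$. The Efron–Stein inequality (Boucheron et al. 2013) bounds the variance by the sum of the expected coordinatewise variances. Thus
$$\operatorname{Var}_\chi Q(h,\chi,a)\le\sum_j\Pr(D_j>u)\,p_j^2\le\eta A.$$

Consider the restricted rule that chooses $a$ to minimize $\mathbb E_\chi Q$. Its expected loss at one decision is
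$$\min_a\mathbb E_\chi Q-\mathbb E_\chi\min_aQ,$$
which is at most the number of joint actions times $\sqrt{\eta A}$. These losses telescope to the excess over the optimal value, as in the performance-difference identity of Kakade and Langford (2002). There are at most $AN$ decisions, each with at most $A^N$ joint actions. So the excess is at most
$$\sqrt{\eta A}\;\mathbb E[AN\cdot A^N]\le A\,e^{A^3}\sqrt{\eta A}.$$

This holds for every $f$. By the minimax theorem, some randomized restricted rule has a record law within this distance of that of the given rule. Fix this restricted rule.

*Step 2: Coarsening time.* Add the point $\infty$ to $\Theta$. The *events* of a visible OR occur at $\beta_j$, at the first point of $\Theta$ that is at least $D_j$, and, if it is an item, at the points of $W_j$. The expected number of events is at most $M=(A+2)A/\eta$.

Partition $\Theta$ into $O(M/\theta)$ intervals, called *epochs*, each of which is a single point or has at most $\theta$ expected events. The partition takes $O(\log(2|\Theta|))$ bits. A *collision* occurs if two ORs have events in the same epoch of more than one point. By independence, this has probability at most $\theta M$.

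The *outcome* of a visible OR consists of the epoch of its closing event and the number of points of $W_j$ at which it is active. Its *label* consists of:

- its tag;
- the epochs of $\beta_j$ and of the points of $W_j$;
- the law of its outcome given visibility, rounded to within $\theta$ in total variation.

The number of labels is constant. The *coarse data* are the labels and outcomes of the visible ORs. They determine whether a collision occurs. Without a collision, they also determine the whole record except the actions. The *ideal data* are obtained by drawing each outcome independently from the law in its label. They are within $\theta M$ of the coarse data.

*Step 3: A finite table.* From the ideal data we can simulate the visible history of the original group. For each epoch, sample the identities of the newly visible ORs, conditioned on their multiset of labels, and match equal labels uniformly at random. Different epochs involve disjoint sets of ORs, so these samples are independent. Then sample each closing time given the identity and the outcome. The resulting law is within $\theta M$ of the true one.

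Unless there is a collision, this simulation can be run online. At a decision in a one-point epoch, all events of that epoch and earlier epochs are known. At a decision in a longer epoch, assume that no other OR has an event in that epoch. A closing time is needed only once the OR has closed, and its outcome is known by then.

Running the restricted rule on this simulation gives a randomized table from coarse observations and past actions to actions. Keep only the entries with at most $M/\theta$ visible ORs, and round the probabilities finely. The table now has constant size. On the ideal data, it reproduces the record law of the restricted rule to within $O(\theta M)$.

*Step 4: Features.* Call an OR *light* if it becomes visible with probability less than $\theta$. For the other ORs, of which there are at most $M/\theta$, round this probability to a multiple of $\theta^2$.

For each label, use one feature that totals the visibility probabilities of its light ORs. Use one further feature to count its ORs of each rounded probability. If $\gamma'<1$, the counts in the two groups agree exactly, and the rounding costs $O(\theta M)$ in total variation.

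Le Cam's (1960) inequality states that a sum of independent indicators with means $p_j$ is within $\sum p_j^2$ of the Poisson law with the same mean. Applying it to the light ORs, we find that the two laws of label counts are within $O(\theta M)$ once $\gamma'$ is small relative to the number of labels. The same then holds for the ideal data and for the coarse data.

Running the table on the new group therefore reproduces the record law to within $O(\theta M)+Ae^{A^3}\sqrt{\eta A}$, which can be made arbitrarily small. □

### Proof of Proposition 8

Choose $\rho$ small in terms of $k,\varepsilon,\delta$, with $1/\rho$ an integer. The constants $C$ do not depend on $\rho$. We choose $H_0$ last.

*Step 1: Agents.* For an upper tier, let $g_\ell=\mu_\ell+m_\ell\mathbb E\tau_\ell$. Then $\sum g_\ell\le CH$. Start from $1/\rho$ and apply the map $M\mapsto(M/\rho)^3$ a total of $1/\rho$ times. Some consecutive pair $M$ and $M'=(M/\rho)^3$ satisfies
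$$\sum_{\ell:\,M<g_\ell\le M'}g_\ell\le C\rho H.$$

Call an upper tier *small* if $g_\ell\le M$ and *dense* if $g_\ell>M'$. Modify $\pi^\circ$ to discard the items of the remaining upper tiers at $s_\ell$. Also discard any OR instead of moving it for the $(1/\rho)$th time. These changes cost at most $C\rho H$.

Partition the small tiers, in order, into blocks with total $g_\ell$ between $M/\rho$ and $2M/\rho$. The last block may be smaller. There are at most $C\rho H/M+1\le H$ blocks. The ORs starting in one block form an *agent*, and every other OR is an agent by itself. If $N_a$ is the number of items of agent $a$, then
$$\sum_a\mathbb EN_a^2\le CHM/\rho.\tag{7}$$

*Step 2: Splitting the cost.* Let $u_0$ be $\varepsilon H/m_{\ell_0}$ rounded up to the grid, so $u_0\ge1/C$. Define
$$Z_\ell=\max(\tau_\ell,u_0)\ \text{ for core tiers},\qquad Z_\ell=\min\{\max(\tau_\ell,s_\ell),b_\ell\}\ \text{ for dense tiers}.$$
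Each coordinate takes at most $C$ values. So for $H\ge M'$, the vector $Z$ has entropy at most $CH/M'$.

For a value $z$ of $Z$, let $e_z(u)$ be the maximum of $e(u)$ and the numbers $m_\ell$ with $z_\ell>u$. Let $S(z)=\sum_u\varepsilon u(e_z(u)-e(u))$. Let $c_a$ be the random cost in (3) for the ORs of agent $a$ alone, with $e_z$ in place of $e$. For any $z$ and any run, the random cost in (3) is at most $S(z)+\sum_ac_a$.

Call an agent's behavior *$z$-admissible* if it obeys the movement rules of Definition 2 and the limit on moves, and if its only ORs above $e_z(u)$ are ORs still in their initial small tier. Such behavior has $c_a\le CMN_a$, because $m_\ell b_\ell\le CM$ for small tiers and $M\ge1/\rho$. The modified $\pi^\circ$ is $Z$-admissible, since $\lambda\le\max(e,\lambda^*)$.

We claim that this policy satisfies
$$\mathbb E\Big[S(Z)+\sum_ac_a\Big]\le U+O(\varepsilon)H.\tag{8}$$
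At time $u$, the term $e_Z-e$ and the term of the highest block that exceeds $e_Z$, if any, sum to at most $(\lambda^*-e)^++m_{\ell_0}\mathbf 1_{u<u_0}$. The last term costs at most $2\varepsilon H$ over time.

If a lower block with top tier $\ell$ also exceeds $e_Z$, then $\tau_\ell>u$, because a higher tier is occupied above $e$. Over time, such a block contributes at most $m_\ell\mathbb E\tau_\ell\le M$ in expectation. These contributions total at most $C\rho H+M\le\varepsilon H$, which proves (8).

*Step 3: Making the agents independent.* Let $O^a_t$ be the new closings observed by agent $a$ at the $t$th grid time, and let $\alpha^a_t$ be its actions. Write $O_t=(O_t^a)_a$. Let $P^a_z$ be the law of $(O^a,\alpha^a)$ given $Z=z$.

Define a local policy that draws $\alpha^a_t$ from its conditional law under $P^a_z$, given $O^a_{\le t}$ and $\alpha^a_{<t}$. After a history of probability zero, it discards all present and future items. This policy is non-anticipative and $z$-admissible. Let $Q^a_z$ be the law it produces on the unconditioned closing times.

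The action probabilities cancel in the likelihood ratio. So the chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(P^a_Z\,\|\,Q^a_Z)=\sum_t\mathrm I(O^a_t;Z,\alpha^a_{<t}\mid O^a_{<t})\le\sum_t\mathrm I(O^a_t;Z\mid O_{<t}),$$
where $\mathrm I$ denotes mutual information. The inequality holds because $\alpha^a_{<t}$ is a function of $O_{<t}$, and the agents' observations are independent.

Given $O_{<t}$, the variables $O^a_t$ are independent. Hence the sum over $a$ is at most $\sum_t\mathrm I(O_t;Z\mid O_{<t})$, which is at most the entropy of $Z$.

Let $\Delta(z)=\sum_a\sum_\omega|P^a_z(\omega)-Q^a_z(\omega)|\,N_a(\omega)$. Using $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$, Cauchy–Schwarz and (7), we get
$$\mathbb E\Delta(Z)\le2\Big(\sum_a\mathbb EN_a^2\cdot\frac{CH}{M'}\Big)^{1/2}\le\frac{C\rho H}{M}.$$
By Markov's inequality, $\Delta(Z)$ is at most $1/\varepsilon$ times this bound with probability at least $1-\varepsilon$. So some $z$ has $\Delta(z)\le C\rho H/M$ and satisfies (8) conditionally on $Z=z$. Fix this $z$.

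Since $c_a\le CMN_a$, the independent local policies have $S(z)+\sum_a\mathbb Ec_a\le U+O(\varepsilon)H$. Their expected occupancy of core tier $\ell$ is at most $\kappa_\ell+C\rho H$ at every time.

*Step 4: Reducing the number of capacity constraints.* Add a dummy time $-1$ for the initial assignment. Partition the times into at most $C/\rho$ intervals, called *phases*. Require that every grid time from $u_0$ onward begins a phase, and that at most $\rho H$ moves are expected in each phase after its first point.

Postpone every action on an OR that is already in the core to the start of the next phase, unless it occurs at a phase start. This preserves admissibility and does not increase the cost, because the whole core is within $e_z$ before $u_0$.

The *load* of a core tier in a phase is the number of ORs that occupy it at some time in that phase. It is at most the occupancy at the start plus the later arrivals from upper tiers. Its expectation is therefore at most $\kappa_\ell+C\rho H$.

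*Step 5: Features.* The classification of tiers, the blocks, $z$ and the phases are guessable.

While a single OR is active, it observes nothing else. Its local policy is therefore a mixture of *routes*, which are fixed admissible plans with fewer than $1/\rho$ moves. Outside the small tiers, let an option be a tier together with a route. There are polynomially many such options.

Use as features the expected cost, the expected loads and the indicators of the initial core tier, each divided by $H$. Each OR contributes at most $CM/H$ to each feature. So for large $H$, Chebyshev's inequality shows that some fixed choice of routes has all totals within $\rho$ of their means. Take this as the reference choice, and prescribe accuracy $\rho$ for these boundedly many features.

In a small tier, the option is the tier alone. Apply Proposition 5 to each block, with $W_j$ consisting of the window and the phase starts after $s_{x_j}$. Compute charges using $e_z$, and forbid core tiers above $e_z$. Let the tag also give the phase of each point of $W_j$. The cost and loads are then functions of the record, and we reproduce their expectations to within $O(\rho)$ per block.

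A block of $r$ tiers has a timeline of at most $Cr/\rho$ points. So all blocks together require $O(L)$ bits and $O(L)$ features.

Now apply Proposition 4. If a block misses one of its totals by more than $\gamma'$, discard all its items. By Proposition 4(a) and (b), this costs at most $\varepsilon H$ in expectation when $\gamma$ is small.

*Step 6: Enforcing capacity.* Run all agents independently. For every sampled choice, the initial occupancies and expected loads are at most $\kappa_\ell+C\rho H$. Since $w_\ell\ge H/C$, this is at most $\bar\kappa_\ell$ for small $\rho$ and large $H$.

Whenever a core tier would exceed $\bar\kappa_\ell$, discard the excess, and let the agents continue as if those ORs were present. The number discarded from a tier in a phase is at most $(\text{load}-\bar\kappa_\ell)^+$. Its expectation is at most the standard deviation of the load.

The load is a sum of independent contributions. The single ORs contribute variance at most $CH$, and each of the at most $H$ blocks contributes bounded variance. There are boundedly many core tiers and phases. The total cost of these discards is thus a bounded multiple of $\sqrt H$, which is at most $\varepsilon H$ for $H\ge H_0$. This proves (4). □

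### Proof of Theorem 2

Min-sum vertex cover is NP-hard (Feige et al. 2004). After reversing the order, it asks for an ordering of the $v$ vertices of a graph with edge set $E$ that minimizes the sum, over all prefixes, of the number of edges inside the prefix.

Let $P=vk^2|E|+1$. We construct vectors $a_y\in\{-1,0,1\}^d$, one for each vertex $y$. Each edge has a coordinate with entries $+1$ and $-1$ at its two endpoints. Each vertex has enough private coordinates that $\|a_y\|^2=P$. Distinct vertices then have inner product $-1$ if they are adjacent, and $0$ otherwise.

Replace each entry $a$ by $(a,-2a,a)$ to obtain $\tilde a_y\in\mathbb Z^{3d}$. These vectors are orthogonal to every affine sequence, and their inner products are six times the original ones.

Take $T=3d+1$, $|I|=v$, $c^r_t=t$ and $c^h=vT+1$. For each vertex $y$, create $k$ independent ORs with
$$u_{jt}:=\Pr(\bar t_j>t)=\gamma\big(4(T-t)+\tilde a_{yt}\big),\qquad1\le t<T.$$
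For small $\gamma$, these are valid survival probabilities.

A handoff costs more than keeping everyone until $T$, so an optimal policy makes none. Each anesthesiologist holds exactly $k$ ORs. If $S_i$ is the set of ORs held by the first $i$ anesthesiologists, the cost is $\sum_i\mathbb E\max_{j\in S_i}\bar t_j$. The Bonferroni inequalities give
$$\mathbb E\max_{j\in S}\bar t_j=1+\sum_{j\in S}\sum_tu_{jt}-\sum_{\{j,j'\}\subseteq S}\sum_tu_{jt}u_{j't}+r,\qquad0\le r\le T(4nT\gamma)^3.$$

Choose $1/\gamma$ polynomially large, so that the remainders total at most $\gamma^2$. Let $n_{iy}$ be the number of ORs of vertex $y$ in $S_i$. By orthogonality, the cost is within $\gamma^2$ of a computable constant minus
$$6\gamma^2\sum_{i=1}^v\Big[P\sum_y\binom{n_{iy}}2-\sum_{yy'\in E}n_{iy}n_{iy'}\Big].$$

By the choice of $P$, every maximizer gives all $k$ ORs of a vertex to one anesthesiologist. This is automatic when $k=1$. For such assignments, the edge term is $k^2$ times the ordering objective.

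Hence estimating the optimal cost to within $\gamma^2$ solves min-sum vertex cover. All numerators and denominators in the instance are polynomially bounded, and the optimal cost is at most $vT$. Both claims follow. □
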